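# Max-value Estimation Suffices for Black-box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-value Entropy Search rests on the premise that learning the maximum value of an unknown function is a good proxy for learning its argmax. We prove this premise, at the level of query complexity, for every convex class of objectives. For any integer $K\ge1$, an adaptive randomized algorithm that estimates the maximum to within $\varepsilon$ from $n$ evaluations can be turned into one that finds an $O(K\varepsilon)$-maximizer among $N$ points from $O_K(n(\log N)^{1+1/K})$ evaluations. The evaluations may be exact or noisy, and no smoothness, symmetry or boundedness is assumed. The exponent is sharp: an overhead of $(\log N)^a$, with a constant loss in accuracy, is always achievable if and only if $a>1$. For bounded objectives at a fixed positive noise level, it is achievable if and only if $a\ge1$.

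## 1 Introduction

Information-theoretic methods for Bayesian optimization (BO) choose a quantity to learn and then make the queries that reveal most about it. Entropy Search and Predictive Entropy Search learn the location of the optimum (Hennig & Schuler, 2012; Hernández-Lobato et al., 2014). Max-value Entropy Search (MES) learns only its height (Wang & Jegelka, 2017; see also Hoffman & Ghahramani, 2015).

Wang and Jegelka noted that it is not obvious why one number should be enough to guide a search. They supported the idea with experiments and with an analysis of a single-sample variant. That variant coincides with a randomized upper confidence bound rule, and its guarantees (Takeno et al., 2024) rest on this coincidence. The underlying question remains: **does the ability to estimate the maximum value imply the ability to find a maximizer?**

Binary search does not answer it. An estimator is accurate only on its own class, and a function with half of its domain masked out usually leaves that class. For deterministic algorithms on convex symmetric classes, the two tasks are known to be equivalent (Wasilkowski, 1984; Novak, 1988). Randomization breaks this equivalence (Krieg, 2026), and in linear bandits the value can be polynomially cheaper than the argmax (Kong et al., 2020; Maiti et al., 2026). To our knowledge, no bound on this advantage was known for general convex classes.

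We show that the advantage is essentially at most the number of bits needed to name a point. The idea is to run the estimator on an average of the unknown function and many samples from its posterior. If these functions shared a maximizer, their average would have a high maximum. If the average in fact has a low maximum, the estimator must detect the difference, and its queries then reveal something about the argmax of each summand.

This paper gives (1) a reduction from optimization to max-value estimation for every convex class, prior and Gaussian noise level, including zero; (2) a slightly faster reduction for bounded, noisy objectives; and (3) lower bounds that determine the admissible exponents of $\log N$ in both cases. The results count function evaluations. They are not regret bounds for the greedy MES acquisition function itself.

## 2 Background

Let $\mathfrak X$ be a compact metric space, possibly finite, and let $\mathcal F$ be a class of continuous functions on it. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. We write $f_*=\max_x f(x)$. Logarithms are natural, and $C$ denotes a universal constant.

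An algorithm draws each query, and finally its output, from a distribution that depends measurably on the history. If $\mathfrak X$ is finite and $\sigma=0$, each $f$ produces finitely many histories, and worst-case statements impose no measurability.

### 2.1 Convex Classes

We assume that $\mathcal F$ is a convex set. Its members can be arbitrarily multimodal. Examples include balls of reproducing kernel Hilbert spaces around any mean function, Hölder balls, additive models with a fixed decomposition, and their intersections with monotonicity or concavity constraints.

Convexity cannot be dropped. For indicators of single points the maximum is known in advance, yet finding it takes $\Omega(|\mathfrak X|)$ queries.

### 2.2 Covers

We call $N\ge3$ a *cover size* at accuracy $\varepsilon$ if some finitely supported distribution $\pi$ on $\mathfrak X$ satisfies
$$\pi\{x:g(x)\ge g_*-\varepsilon\}\ge 1/N\qquad\text{for all }g\in\mathcal F .$$
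This is a form of the fractional covering number of Chen et al. (2024). On a finite domain with at least three points, $N=|\mathfrak X|$ always works. We put $\ell=\log N$.

Let $X(g)$ be a draw from $\pi$ conditioned on the set above. Its law is within Kullback–Leibler divergence $\ell$ of $\pi$. Hence, for any random $g\in\mathcal F$,
$$I(X(g);g)\le \ell. \tag{1}$$

### 2.3 Evaluation Criteria

The *inference regret* of a recommendation $\hat x$ is $f_*-f(\hat x)$. We compare two complexities. Each is the least positive number of queries with which some algorithm succeeds with probability at least $2/3$ on every $f\in\mathcal F$.

- For $\mathrm{Val}(\varepsilon)$, success means returning $\hat v$ with $|\hat v-f_*|\le\varepsilon$.
- For $\mathrm{Loc}(\varepsilon)$, success means inference regret at most $\varepsilon$.

One direction is easy. Running an optimizer twice and evaluating both outputs gives $\mathrm{Val}(2\varepsilon)\le C(\mathrm{Loc}(\varepsilon)+\sigma^2/\varepsilon^2)$.

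## 3 Replicated Max-value Search

Fix an integer $K\ge1$ and set
$$\delta=\frac1{40K},\qquad B=60K\varepsilon,\qquad T=\lceil 160000\,K^2\ell^{1+1/K}\rceil .$$
Let $J_k$ be the least power of two that is at least $50\,\ell^{k/K}$. Let $\mathcal A$ be an $n$-query estimator that, on every $g\in\mathcal F$, is within $\varepsilon$ of $g_*$ with probability at least $1-\delta$. In Algorithm 1, every query is chosen by $\mathcal A$.

> **Algorithm 1: Replicated Max-value Search**
>
> 1. Run $\mathcal A$ on $f$ and call its output $v$.
> 2. Let $\nu$ be the posterior, conditioned on $\{g:|g_*-v|\le\varepsilon\}$.
> 3. For $k=1,\dots,K$, perform $T$ rounds with $J=J_k$. In each round:
>    - put $f_1=f$ and draw *replicas* $f_2,\dots,f_J$ independently from $\nu$;
>    - run $\mathcal A$ on $h=\frac1J\sum_{j=1}^J f_j$;
>    - update $\nu$ with the new observations of $f$.
> 4. Return an $x\in\operatorname{supp}\pi$ that maximizes $\nu\{g:g(x)>v+\varepsilon-B\}$.

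If a posterior is ever undefined, the algorithm returns an arbitrary point.

### 3.1 Querying the Average

When $\mathcal A$ asks for $h(x)$, we query every $f_j$ at $x$. This costs one real evaluation, because the noisy answers of the replicas are simulated. We average the $J$ answers and add independent $\mathcal N(0,\sigma^2(1-1/J))$ noise. The result has exactly the law of an observation of $h$, and $h\in\mathcal F$ by convexity.

The *transcript* of a round lists the queries, all $J$ answers to each, the added noise and the output of $\mathcal A$.

### 3.2 Relation to Entropy Search

Entropy Search measures how much the law of the data changes when we condition on a maximizer. The next lemma bounds this change from below. If the estimator notices a change in the law of all $J$ summands, then changing one summand produces divergence of order at least $1/J$. The lemma is a symmetric case of an inequality of Jayram (2009), whose argument we reproduce.

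Fix distributions $\nu'\ll\nu$. For $A\subseteq[J]$, let $P_A$ be the law of the transcript when the $f_j$ are independent, with law $\nu'$ for $j\in A$ and $\nu$ otherwise.

**Lemma 3.1.** If $J$ is a power of two, then
$$\mathrm{TV}(P_{[J]},P_\emptyset)^2\le 4J\,\mathrm{KL}(P_{\{1\}}\,\|\,P_\emptyset).$$

*Proof.* Under $P_\emptyset$ the $f_j$ remain independent given the transcript. Indeed, each choice of $\mathcal A$ depends only on the past transcript, and each answer depends only on one $f_j$ and fresh noise. Therefore
$$\frac{dP_A}{dP_\emptyset}=\prod_{j\in A}L_j,\qquad L_j=\mathbb E_\emptyset\Big[\frac{d\nu'}{d\nu}(f_j)\,\Big|\,\text{transcript}\Big].$$

Let $u_A=\prod_{j\in A}\sqrt{L_j}$, a unit vector in $L^2(P_\emptyset)$. By symmetry, $d_{|A|}=\|u_A-1\|^2$ depends only on $|A|$. For disjoint $A,A'$ of size $k$ we have $\langle u_A,u_{A'}\rangle=\langle u_{A\cup A'},1\rangle$, so $\|u_A-u_{A'}\|^2=d_{2k}$.

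Split $[J]$ into $m=J/k\ge2$ blocks $A_i$ of size $k$. The mean of a family of vectors minimizes the sum of squared distances to them, so
$$m\,d_k=\sum_i\|u_{A_i}-1\|^2\ge\frac1m\sum_{i<i'}\|u_{A_i}-u_{A_{i'}}\|^2=\frac{m-1}2\,d_{2k}.$$
Iterating and using $\prod_{i\ge1}(1-2^{-i})\ge1/4$ gives $d_J\le4Jd_1$. The $d_k$ are squared Hellinger distances, so $\mathrm{TV}(P_{[J]},P_\emptyset)^2\le d_J$ and $d_1\le\mathrm{KL}(P_{\{1\}}\|P_\emptyset)$. ∎

### 3.3 Regret Bound

The following theorem is our main result. It and the next two statements are proved in Appendix B.

**Theorem 3.2 (Inference Regret Bound).** Let $\mathcal F$ be convex with cover size $N$, let $\sigma\ge0$, and draw $f$ from any prior on $\mathcal F$. Algorithm 1 makes $O(nK^3(\log N)^{1+1/K})$ queries. With probability at least $27/40$, its inference regret is at most $60K\varepsilon$.

**Corollary 3.3.** For every convex class on a finite domain, every $\sigma\ge0$, every $\varepsilon>0$ and every integer $K\ge1$,
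$$\mathrm{Loc}(60K\varepsilon)\le CK^3\log(2K)\;\mathrm{Val}(\varepsilon)\,(\log N)^{1+1/K}.$$

The overhead depends only on $K$ and $N$. With $K=\lceil\log\log N\rceil$ it is $\log N$ times a polynomial in $\log\log N$.

### 3.4 Bounded Objectives with Noise

When the noise is comparable to the range of the functions, the replicas can be replaced by the posterior mean.

**Theorem 3.4.** If $\mathfrak X$ is finite, $\mathcal F\subseteq[-1,1]^{\mathfrak X}$ is convex and $\sigma>0$, then
$$\mathrm{Loc}(60\varepsilon)\le C(1+\sigma^{-2})\,\mathrm{Val}(\varepsilon)\log N .$$

This bound diverges as $\sigma\to0$. Theorem 5.2 shows that some divergence is unavoidable.

## 4 High Dimensional Domains and GP Priors

Suppose the members of $\mathcal F$ are $L$-Lipschitz on $[0,1]^d$ in the maximum norm. A grid gives the cover size $N=(3+L/\varepsilon)^d$. The overhead in Theorem 3.2 is then
$$O_K\big((d\log(3+L/\varepsilon))^{1+1/K}\big).$$
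This is nearly linear in $d$, even when both tasks need exponentially many queries.

For a Gaussian process prior, take a closed convex $\mathcal F$ of prior mass at least $0.99$ and with finite cover size. Algorithm 1, run with the prior conditioned on $\mathcal F$, succeeds with probability above $2/3$ under the original prior. The estimator must be accurate throughout $\mathcal F$. Average accuracy under one prior is too weak: the maximum of many independent standard Gaussians is predictable without any query.

The proof of Theorem 3.2 uses the observation model only through Section 3.1. It therefore also covers other linear measurements of $f$, such as gradients, either exact or with Gaussian noise.

## 5 Lower Bounds

Both theorems of this section are proved in Appendix C. The first is a version of the known gap between estimating the length and the direction of a vector (see Maiti et al., 2026).

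**Theorem 5.1.** For every $\kappa\ge1$ there is $c>0$ such that, for every $\sigma>0$, there are arbitrarily large finite domains $\mathfrak X$, convex symmetric classes $\mathcal F\subseteq[-1,1]^{\mathfrak X}$ and accuracies $\varepsilon$ with
$$\mathrm{Loc}(\kappa\varepsilon)\ge c\,\mathrm{Val}(\varepsilon)\log|\mathfrak X|.$$

The second shows that the exponent above one in Corollary 3.3 is necessary.

**Theorem 5.2.** For every integer $\kappa\ge1$ and every $\sigma\ge0$, there are arbitrarily large finite domains $\mathfrak X$, convex classes $\mathcal F$ and accuracies $\varepsilon$ with
$$\mathrm{Loc}(\kappa\varepsilon)\ge \mathrm{Val}(\varepsilon)\,(\log|\mathfrak X|)^{1+2^{-36\kappa-2}} .$$

The class is the convex hull of functions that are sums of several parts. Each part has a value that is easy to estimate, except for the contribution of mixture weights in one particular range. These ranges are disjoint, so the total estimation error stays bounded as parts are added. An optimizer loses on every part.

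**Corollary 5.3.** Fix $\sigma\ge0$ and $a>0$. There is a constant $C_a$ with
$$\mathrm{Loc}(C_a\varepsilon)\le C_a\,\mathrm{Val}(\varepsilon)\,(\log|\mathfrak X|)^a$$
for all $\varepsilon>0$ and all convex classes on finite domains with $|\mathfrak X|\ge3$ if and only if $a>1$. If $\sigma>0$ and only classes in $[-1,1]^{\mathfrak X}$ are allowed, such a constant exists if and only if $a\ge1$.

*Proof.* The first claim combines Corollary 3.3 with Theorem 5.2. The second combines Theorems 3.4 and 5.1. ∎

## 6 Conclusion

On any convex class, a max-value estimator can be used as an optimizer, at an overhead slightly above the description length of a point. Conversely, every lower bound for optimization over such a class transfers to max-value estimation with the same loss.

One quantitative gap remains. With a loss $\kappa$ in accuracy, the best exponent of $\log N$ lies between $1+2^{-O(\kappa)}$ and $1+O(1/\kappa)$ for large $\kappa$. We have not determined how fast it tends to one. We have also not optimized constants or addressed the cost of posterior sampling.

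## A Related work

Our question comes from Wang & Jegelka (2017). Takeno et al. (2022) identified problems in their regret proof, and Takeno et al. (2024) proved Bayesian regret bounds for the single-sample rule.

The closest statement of our problem is due to Krieg (2026). He shows that, for randomized algorithms with $n$ queries, finding a near-maximizer can be harder than computing the supremum by a factor of order $n/\log n$. Corollary 3.3 bounds the additional queries needed to make up any such gap. Value estimation for linear models is studied by Kong et al. (2020), Lee et al. (2023) and Maiti et al. (2026). The preprint arXiv:2612.11476 compares the two sample complexities for linear bandits and records the easy direction of Section 2.3. Reductions from learning to refutation (Vadhan, 2017; Kothari & Livni, 2018) are similar in spirit, but concern passive samples.

For convex classes of observation *distributions*, the decision-estimation coefficient governs optimization up to the logarithm of the number of decisions, or of the fractional covering number (Foster et al., 2022; Chen et al., 2024). Theorem 3.4 is close to that theory, and its proof is an information ratio argument in the style of Russo & Van Roy (2016). Theorem 3.2 needs a different argument, because an exact observation of an average is not a mixture of observations.

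Lemma 3.1 descends from the cut-and-paste method of Bar-Yossef et al. (2004), and Braverman et al. (2016) used Jayram's inequality for distributed estimation. Learning targets with low information content appear in Arumugam & Van Roy (2021) and Russo & Van Roy (2022). The observation that a symmetric function of independent samples carries little information about each one is used in generalization bounds (Bu et al., 2020).

## B Regret bounds

Condition on the history of step 1 and on the event $|f_*-v|\le\varepsilon$, which fails with probability at most $\delta$. Under this conditioning, $f$ has the law $\nu$ of step 2, and all later updates are exact posterior updates. Let $D_t$ collect the transcripts of the first $t$ rounds, and let $\nu_t$ be the law of $f$ given $D_t$.

For $g$ with $|g_*-v|\le\varepsilon$, define the loss
$$r_g(x)=v+\varepsilon-g(x)\ge0,\qquad r_g(\bot)=B,$$
where $\bot$ is an extra symbol. The inference regret of $x$ is at most $r_f(x)$.

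A *hint at time $t$* is a random variable $s\in\operatorname{supp}\pi\cup\{\bot\}$ generated from $(f,D_t)$ and fresh randomness. Hints are used only in the analysis. For $t'\ge t$, such an $s$ is also a hint at time $t'$, and it is independent of $D_{t'}$ given $(f,D_t)$. The chain rule gives
$$I(s;f\mid D_t)=I(s;D_{t'}\mid D_t)+I(s;f\mid D_{t'}). \tag{2}$$

The next lemma replaces a hint by one that has almost the same loss and says less about $f$.

**Lemma B.1.** Let $s$ be a hint at time $t$ with $I(s;f\mid D_t)\le R$, and suppose the next $T$ rounds use $J$ summands. Then there are a time $u\in[t,t+T-1]$ and a hint $s'$ at time $u$, never equal to $\bot$, such that $I(s';f\mid D_u)\le\ell/J$ and
$$\mathbb E\min\{B,r_f(s')\}\le\mathbb E\,r_f(s)+3\varepsilon+B\big(2\delta+\sqrt{4JR/T}\big).$$

*Proof.* By (2) and the chain rule, some $u$ in the stated range has $I(s;D_{u+1}\mid D_u)\le R/T$.

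Given $(D_u,s)$, define $P_A$ as in Lemma 3.1, with $\nu=\nu_u$ and with $\nu'$ the law of $f$ given $(D_u,s)$. Since $s$ takes finitely many values, $\nu'\ll\nu$ almost surely. The next transcript has law $P_{\{1\}}$ given $(D_u,s)$ and law $P_\emptyset$ given $D_u$. Thus $\mathbb E\,\mathrm{KL}(P_{\{1\}}\|P_\emptyset)\le R/T$. Lemma 3.1 and Jensen's inequality give
$$\mathbb E\,\mathrm{TV}(P_{[J]},P_\emptyset)\le\sqrt{4JR/T}. \tag{3}$$

Let $\psi(y)=\min\{B,\max\{0,v+\varepsilon-y\}\}$, which is 1-Lipschitz with values in $[0,B]$. Write $\mathbb E_A$ for expectation in the experiment defining $P_A$, and $\hat v$ for the output of $\mathcal A$ in it. In each such experiment $h\in\mathcal F$, so
$$\mathbb E_A|\psi(\hat v)-\psi(h_*)|\le\varepsilon+B\delta .$$

If $s\ne\bot$, then $h_*\ge h(s)$ gives $\psi(h_*)\le\frac1J\sum_jr_{f_j}(s)$. The same inequality is trivial for $s=\bot$. Hence $\mathbb E_{[J]}\psi(h_*)\le\mathbb E[r_f(s)\mid D_u,s]$. Because $\hat v$ is part of the transcript,
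$$\mathbb E_\emptyset\psi(h_*)\le\mathbb E[r_f(s)\mid D_u,s]+2\varepsilon+2B\delta+B\,\mathrm{TV}(P_{[J]},P_\emptyset). \tag{4}$$

To define $s'$, put $f_1=f$, draw fresh $f_2,\dots,f_J$ from $\nu_u$, and let $s'=X(h)$ for their average $h$. Given $D_u$, the $f_j$ are i.i.d., and all pairs $(f_j,s')$ have the same law. By concavity of $\min\{B,\cdot\}$,
$$\mathbb E\min\{B,r_f(s')\}\le\mathbb E\min\{B,\,v+\varepsilon-h(s')\}\le\mathbb E\psi(h_*)+\varepsilon .$$
Together with (3) and (4), this proves the bound on the loss. Finally, independence of the $f_j$ and (1) give
$$J\,I(s';f\mid D_u)=\sum_jI(s';f_j\mid D_u)\le I(s';f_1,\dots,f_J\mid D_u)\le\ell .\qquad∎$$

*Proof of Theorem 3.2.* The algorithm makes $n(1+KT)$ queries. Put $R_k=\ell^{1-k/K}\ge1$. We construct hints $s_k$ at times $kT$ with
$$I(s_k;f\mid D_{kT})\le R_k,\qquad \mathbb E\,r_f(s_k)\le3\varepsilon+k\Big(3\varepsilon+\frac B{10K}\Big). \tag{5}$$
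The hint $s_0=X(f)$ satisfies (5), by (1) and $f_*\ge v-\varepsilon$.

Given $s_{k-1}$, apply Lemma B.1 to stage $k$ and call the result $s'_k$, a hint at a time $u_k\le kT$. Since $J_kR_{k-1}\le100\,\ell^{1+1/K}$,
$$2\delta+\sqrt{4J_kR_{k-1}/T}\le\frac1{10K}.$$
Set $s_k=s'_k$ if $r_f(s'_k)<B$, and $s_k=\bot$ otherwise. Then $r_f(s_k)=\min\{B,r_f(s'_k)\}$, which gives the second part of (5). The hint $s_k$ is determined by $s'_k$ and one further bit. By (2),
$$I(s_k;f\mid D_{kT})\le I(s_k;f\mid D_{u_k})\le\frac\ell{J_k}+\log2\le\frac{R_k}{50}+\log 2\le R_k .$$
This proves (5).

At $k=K$ we get $\mathbb E\min\{B,r_f(s'_K)\}\le6K\varepsilon+B/10=B/5$. Therefore $\Pr[r_f(s'_K)\ge B]\le1/5$. Lemma B.1 also gives $I(s'_K;f\mid D_{u_K})\le\ell/J_K\le1/50$.

Draw $\tilde s$ from the law of $s'_K$ given $D_{u_K}$, using fresh randomness. By Pinsker's inequality, the laws of $(f,s'_K)$ and $(f,\tilde s)$ are within total variation $1/10$. So $\Pr[r_f(\tilde s)\ge B]\le3/10$.

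The point $\tilde s$ is computed from the data alone, and step 4 minimizes this failure probability among all such points of $\operatorname{supp}\pi$. Removing the initial conditioning adds at most $\delta\le1/40$, for a total of at most $13/40$. ∎

The passage to the worst case is a standard minimax argument.

**Lemma B.2.** Let $\mathfrak X$ be finite, and fix a query budget $m$ and a regret target. Suppose that for every finitely supported prior on $\mathcal F$, some algorithm succeeds with probability at least $2/3$. Then one algorithm does so for every $f\in\mathcal F$.

*Proof.* Treat the output as choice number $m+1$. Describe an algorithm by the products $W_t(x_1,y_1,\dots,y_{t-1},x_t)$ of the probabilities of its first $t$ choices. These families are characterized by $W_t\ge0$, $W_0=1$ and $\sum_{x_t}W_t=W_{t-1}$.

They form a convex set. It is compact under pointwise convergence, which we use if $\sigma=0$, and in the weak-\* topology of $L^\infty$, which we use if $\sigma>0$. The success probability on a fixed $f$ is a finite sum of values of $W_{m+1}$ in the first case, and of Gaussian integrals of $W_{m+1}$ in the second. It is thus affine and continuous.

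The minimax theorem gives one algorithm for each finite subset of $\mathcal F$. The finite intersection property gives one for all of $\mathcal F$. ∎

*Proof of Corollary 3.3.* The median of $O(\log(2K))$ runs of an optimal estimator has failure probability at most $\delta$. Apply Theorem 3.2 to finitely supported priors, and then Lemma B.2. For $\sigma=0$ these priors lead to finitely many query histories, so no measurability issue arises. ∎

*Proof of Theorem 3.4.* By Lemma B.2 we may fix a finitely supported prior. Take $\mathcal A$ with failure probability $1/40$ and $n=O(\mathrm{Val}(\varepsilon))$ queries. Perform steps 1 and 2 and condition as above. Let $s=X(f)$, and let $D_t$ now denote the next $t$ single queries and their answers.

The functions $\mu=\mathbb E[f\mid D_t]$ and $\mu^s=\mathbb E[f\mid D_t,s]$ lie in $\mathcal F$, and $\mu^s_*\ge\mu^s(s)\ge v-2\varepsilon$. If $\mu_*\ge v-4\varepsilon$, stop and return a maximizer of $\mu$. Its conditional expected loss is at most $5\varepsilon$.

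Otherwise, simulate $\mathcal A$ on $\mu$, select one of its $n$ queries $x$ uniformly, and evaluate $f$ there. Since $\mu^s_*-\mu_*>2\varepsilon$, the runs of $\mathcal A$ on $\mu$ and on $\mu^s$ differ by at least $1/2$ in total variation. Pinsker's inequality and the chain rule give
$$\frac n{2\sigma^2}\,\mathbb E_x\big(\mu^s(x)-\mu(x)\big)^2\ge\frac12 .$$

Given $(D_t,x)$, the centered observation is sub-Gaussian with variance proxy $1+\sigma^2$. By the Donsker–Varadhan inequality, conditioning further on $s$ changes its law by divergence at least $(\mu^s(x)-\mu(x))^2/(2(1+\sigma^2))$. Each step before stopping therefore yields information at least $1/(2n(1+\sigma^{-2}))$ about $s$.

The total information is at most $\ell$ by (1). So the expected number of steps is at most $2n(1+\sigma^{-2})\ell$, and we abort after ten times that many. By Markov's inequality, the regret exceeds $60\varepsilon$ with probability at most $\frac1{40}+\frac1{10}+\frac1{12}<\frac13$. ∎

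## C Lower bounds

### C.1 Proof of Theorem 5.1

Let $\rho=1/(16\kappa)$ and $\varepsilon=2\rho$. Let $\mathfrak X$ be the union of $\{\pm d^{-1/2}\}^d$ and a $\rho$-net of the unit sphere of size at most $(3/\rho)^d$. Then $\log|\mathfrak X|=\Theta_\kappa(d)$. Take $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$, so that $(1-\rho)\|\theta\|\le f_*\le\|\theta\|$.

*The value.* Draw $x$ uniformly from the cube. Let $y,y'$ be two separate averages of $\lceil\sigma^2d\rceil$ observations at $x$. Then $d\,yy'$ has mean $\|\theta\|^2$ and second moment at most 6. Averaging $O(\rho^{-4})$ copies estimates $\|\theta\|^2$ to within $\rho^2$, and hence $\|\theta\|$ to within $\rho$, with probability $2/3$. So $\mathrm{Val}(\varepsilon)=O_\kappa(1+\sigma^2d)$.

*The argmax.* Let $\theta\sim\mathcal N(0,I/(2d))$. The posterior covariance satisfies $\Sigma\preceq I/(2d)$, so one query lowers its trace by
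$$\frac{\|\Sigma x\|^2}{x^\top\Sigma x+\sigma^2}\le\frac1{2d(1+2d\sigma^2)} .$$
The expected squared norm of the posterior mean equals the expected total decrease. After $t$ queries, therefore,
$$\mathbb E\langle\theta,\hat x\rangle^2\le\frac t{2d(1+2d\sigma^2)}+\frac1{2d}.$$

For large $d$, $\|\theta\|\in[1/2,1]$ with probability at least $3/4$. An algorithm that meets the regret target $\kappa\varepsilon=1/8$ then has $\langle\theta,\hat x\rangle\ge1/4$ with probability at least $1/2$. This forces $t\ge d(1+2d\sigma^2)/32$. ∎

### C.2 Proof of Theorem 5.2

Assume first that $\sigma=0$. Fix $M=36\kappa+1$ and let the integer $\Lambda$ tend to infinity. Put
$$J_k=\Lambda^{2^k-1},\qquad w=\Lambda^{2^M},\qquad w_k=\frac w{J_k},\qquad\eta_k=\frac{M^3}{\Lambda J_k}.$$
Choose a prime $m\in[w^2,2w^2]$ and let $T=\lfloor\Lambda wm/(100M^3)\rfloor$. For $k\in[M]$ and large $\Lambda$,
$$w_k\ge\Lambda,\quad \frac1w\le\eta_k\le\frac12,\quad\frac M{J_{k+1}}=\frac{\eta_k}{M^2J_k},\quad\frac{T\eta_k}m\le\frac{w_k}{100},\quad T+1\le m^2. \tag{6}$$

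**The class.** Let $\mathcal P_k$ be the set of polynomials of degree below $w_k$ over $\mathbb F_m$. A *row* is a triple $(k,a,c)\in[M]\times\mathbb F_m\times[m^8]$. The domain has two kinds of points.

- A *guess* is a tuple $S=(S_1,\dots,S_M)$ with $S_k\subseteq\mathcal P_k$ and $|S_k|=J_k$.
- A *probe* is a row together with an element $u\in\mathbb F_m$.

Thus $|\mathfrak X|\le m^{Mw}+Mm^{10}$, and $\log|\mathfrak X|=O(Mw\log w)$.

A *secret* $p\in\prod_k\mathcal P_k$ and a *mask* $b$, which assigns a bit to each row, define the function
$$f(S)=\sum_k\mathbf 1\{p_k\in S_k\},\qquad f(k,a,c,u)=-b(k,a,c)\,\mathbf 1\{p_k(a)=u\}.$$
For each secret, draw $m^{2m^2}$ masks with independent bits, where $\Pr[b(k,a,c)=1]=\eta_k$. Index the resulting functions and their masks as $f_i$ and $b_i$. Write $\xi_i(k,a,c)=b_i(k,a,c)/\eta_k-1$. With probability tending to one, the following hold.

(a) For all $k,a$ and $i\ne i'$, the average over $c$ of $b_i$ is at most $2\eta_k$, and that of $\xi_i\xi_{i'}$ is at most $1/m$.

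(b) For each secret and each pattern of bits on at most $T$ rows, the fraction of that secret's masks showing the pattern is at most twice the pattern's probability.

Indeed, there are $\exp(O(m^2\log m))$ conditions in total. Since $|\xi_i\xi_{i'}|\le m$, Hoeffding's inequality bounds each failure probability in (a) by $e^{-m^4/2}$. Each pattern in (b) has probability at least $w^{-T}$, so Chernoff's inequality bounds each failure probability by $\exp(-m^{m^2}/3)$.

Fix masks satisfying (a) and (b), and let $\mathcal F$ be the convex hull of the $f_i$.

**The value is easy.** For a nonnegative vector $z$, let $\mathrm{top}_J(z)$ be the sum of its $J$ largest entries, and let $\mathrm{tail}_J(z)$ be the sum of the others. Let $f=\sum_i\lambda_if_i$, and let $q_k$ be the distribution of $p_k$ under $\lambda$. Then
$$f_*=M-\sum_k\mathrm{tail}_{J_k}(q_k).$$
The estimator draws $(a,c)$ uniformly and reads $z_k(u)=-f(k,a,c,u)/\eta_k$ for all $k$ and $u$. It returns $M-\sum_k\mathrm{tail}_{J_k}(z_k)$, using $Mm$ queries.

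Fix $k$ and write $J,\eta,q,z$ for $J_k,\eta_k,q_k,z_k$. Call $i$ *heavy* if $\lambda_i>M/J$, *light* if $\lambda_i\le M/J_{k+1}$, and *medium* otherwise. Let $\beta_k$ be the total medium weight. The medium ranges for different $k$ are disjoint, so $\sum_k\beta_k\le1$. Split $z=z^{\rm H}+z^{\rm M}+z^{\rm L}$ accordingly, and likewise $q$. We bound three errors.

*Heavy and medium indices.* The vector $z^{\rm H}$ has $j\le J/M$ nonzero entries. Removing these and the $J-j$ largest entries of $z^{\rm L}$ shows that
$$0\le\mathrm{tail}_J(z)-\mathrm{tail}_J(z^{\rm L})\le\|z^{\rm M}\|_1+\|z^{\rm L}\|_1/M .$$
By (a), the right side has mean at most $2\beta_k+2/M$. The same argument for $q$ gives the bound $\beta_k+1/M$.

*Masking.* Let $y$ be the image of $q^{\rm L}$ under evaluation at $a$. The entry $z^{\rm L}(u)-y(u)$ is the sum of $\lambda_i\xi_i$ over those light $i$ whose $k$th polynomial takes the value $u$ at $a$. By (a), the average of $\xi_i^2$ over $c$ is at most $3/\eta$. Hence, by (a) and (6), both $\mathbb E\|z^{\rm L}-y\|_2^2$ and $\mathbb E(\|z^{\rm L}\|_1-\|y\|_1)^2$ are at most
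$$\frac3\eta\sum_{i\text{ light}}\lambda_i^2+\frac1m\le\frac4{M^2J}.$$
The function $\mathrm{top}_J$ is $\sqrt J$-Lipschitz in the Euclidean norm, so $\mathbb E|\mathrm{tail}_J(z^{\rm L})-\mathrm{tail}_J(y)|\le4/M$.

*Collisions.* Let $Z$ be the sum of $q^{\rm L}(p)q^{\rm L}(p')$ over ordered pairs of distinct $p,p'\in\mathcal P_k$ with $p(a)=p'(a)$. Then $\mathbb EZ\le w_k/m$. If an entry $y(u)$ is made of atoms the largest of which is $\alpha$, it contributes at least $y(u)^2-\alpha y(u)\ge(y(u)-\alpha)^2$ to $Z$. By Cauchy–Schwarz,
$$0\le\mathrm{top}_J(y)-\mathrm{top}_J(q^{\rm L})\le\sqrt{JZ}.$$
The vectors $y$ and $q^{\rm L}$ have the same total mass. Their tails therefore differ in expectation by at most $\sqrt{w/m}\le1/M$.

Altogether, the expected absolute error is at most $\sum_k(3\beta_k+8/M)\le11$. Markov's inequality gives $\mathrm{Val}(36)\le Mm$.

**The argmax is hard.** Draw $i$ uniformly and let $f=f_i$, so that $f_*=M$. It suffices to consider deterministic $T$-query algorithms that never repeat a query. Count the output as query $T+1$. A *$k$-hit* is a queried guess with $p_k\in S_k$. If there is no $k$-hit for any $k$, the regret is at least $M>36\kappa$.

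By (b), each pair of a secret and a $T$-query history is at most twice as likely as in the *ideal model*, where the secret is uniform and all mask bits are independent. We bound the probability of a $k$-hit in that model, conditioning on the polynomials and mask bits with index other than $k$.

Call a probe $(k,a,c,u)$ *fresh* if no earlier probe with the same $(k,a)$ returned $-1$. Call a fresh probe that returns $-1$ a *discovery*. Given the secret, each mask bit affects only one probe, which is queried at most once. We may therefore answer the probes that are not fresh from an independent copy of the mask, and condition on that copy. For such probes $p_k(a)$ is already known. It follows that, up to the first $k$-hit, the run is determined by the times of the discoveries.

Let $j=\lceil w_k/4\rceil$. Each choice of times for the first $j$ discoveries determines $j$ probes with distinct values of $a$. Any $j\le w_k$ values of a uniform polynomial in $\mathcal P_k$ are independent and uniform. By (6), the probability of $j$ discoveries before any $k$-hit is at most
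$$\binom Tj\Big(\frac{\eta_k}m\Big)^j\le\Big(\frac{4e}{100}\Big)^j=o(1).$$

Otherwise a first $k$-hit follows fewer than $j$ discoveries. There are at most $(T+1)^j$ choices for its time and theirs. Each choice fixes a set $S_k$, which contains $p_k$ with probability $J_km^{-w_k}$. This case has probability at most $m^{2j+1-w_k}=o(1)$.

Summing over $k$ and doubling, the algorithm succeeds with probability $o(1)$. Hence $\mathrm{Loc}(36\kappa)\ge T+1$, and for large $\Lambda$,
$$\frac{\mathrm{Loc}(36\kappa)}{\mathrm{Val}(36)}\ge\frac{\Lambda w}{100M^4}=\frac{w^{1+2^{-M}}}{100M^4}\ge(\log|\mathfrak X|)^{1+2^{-M-1}} .$$
This is the claim with $\varepsilon=36$.

**Positive noise.** Multiplying $\mathcal F$ and $\varepsilon$ by a large factor is equivalent to making $\sigma$ small. After negative entries of $z_k$ are replaced by zero, the estimator is a Lipschitz function of its $Mm$ observations. For small enough noise its expected error is thus at most 12, which still gives $\mathrm{Val}(36)\le Mm$. The lower bound on $\mathrm{Loc}$ persists, because an algorithm with exact evaluations can simulate the noise. ∎
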